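\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ES}{\mathbb{E}_{\mathbb{S}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sm}{\sigma_{\mathrm m}}
\newcommand{\RQ}{\bar{\mathcal R}_{\mathrm{QR}}}
\newcommand{\RM}{\mathcal R_{\mathrm{MQR}}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}

\title{\bf A short proof of quadruply robust inference\\ for causal mediation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural direct and indirect effects depend on the mean of a cross-world outcome. \citet{QZ} showed that their model quadruply robust (MQR) estimator of this mean, built from six sequential $\ell_1$-penalized fits, supports root-$N$ inference in high dimensions when some working models are wrong. We give a short, self-contained proof. The six loss gradients are linear combinations of the partial derivatives of the score. Hence one bound on the Hessian of the expected score controls both the errors passed between the fits and the bias they cause in the final estimator. A single lasso lemma then covers all six fits. The argument also removes one sparsity condition, replaces sub-Gaussian residuals by residuals with eight moments, and measures misspecification in $L_2$ instead of $L_6$. The guarantees for the nonparametric quadruply robust (QR) estimator are obtained along the way.
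\end{abstract}

\section{Introduction}\label{sec:intro}

Mediation analysis asks how much of a treatment effect is carried by intermediate variables. Answering this question requires several nuisance functions, and with many covariates and mediators these are usually fitted by sparse parametric models, some of which will be wrong.

The main result of \citet{QZ}, their Theorems~4.1 and~4.2, gives a convergence rate and a central limit theorem in this situation. The difficulty is that the nuisance fits form a chain. Each inherits sampling and approximation errors from earlier ones, and the inherited sampling errors must be tracked with the correct misspecification factors. The original proof follows the chain one loss at a time and uses more than a dozen lemmas. In this work, we treat the six losses together.

\paragraph*{Problem setup}
We observe $N$ independent copies $W_1,\dots,W_N$ of $W=(Y,A,X,M)$, consisting of an outcome $Y$, a treatment $A\in\{0,1\}$, covariates $X\in\R^{d_1}$ and mediators $M\in\R^{d_2}$. Put $S=(X,M)\in\R^d$. The distribution and the dimensions may change with $N$. With potential mediators $M(0),M(1)$ and potential outcomes $Y(0,u),Y(1,u)$, the target is $\theta=\E[Y(1,M(0))]$. The nuisance functions are
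\[
\pi=\P(A=1\mid X),\qquad \mu=\E[Y\mid A=1,S],\qquad \tau=\E[Y(1,M(0))\mid X],
\]
and the ratio of conditional densities $q=f(M\mid A=0,X)/f(M\mid A=1,X)$. For a function $h$ of $S$, let $Th=\E[h\mid A=0,X]$.

A star marks a population working model, which need not equal the truth. We write $\eta=T\mu^*$ for the nested regression, called $\tau_n$ by \citet{QZ}, and $\eta^*$ for its working model. The working residuals are
\[
\varepsilon=Y(1,M)-\mu^*(S),\quad \varrho=\mu^*(X,M(0))-\eta^*(X),\quad \zeta=\mu^*(X,M(0))-\tau^*(X).
\]
We use $\|\cdot\|_p$ for $L_p$ norms, $|\cdot|$ for the Euclidean norm, and $|\cdot|_1,|\cdot|_\infty$ for the other vector norms. Also $\|U\|_{\psi_2}=\inf\{t>0:\E e^{U^2/t^2}\le2\}$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $N$, $d_1$ or $d_2$.

\begin{assumption}[Identification]\label{as:id}
(a) $M=M(A)$ and $Y=Y(A,M)$. (b) For each mediator value $u$, the pair $\{Y(1,u),M(0)\}$ is independent of $A$ given $X$, and $Y(1,u)$ is independent of $\{M(0),M(1)\}$ given $(A,X)$. (c) For a constant $c_0\in(0,1/2)$, almost surely $c_0\le\pi\le1-c_0$ and $c_0^2\le q\le c_0^{-2}$.
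\end{assumption}

We say that working or fitted versions of $\pi$ and $q$ \emph{satisfy positivity} if they obey the bounds in (c).

\paragraph*{Our contribution}
The estimators and the form of the error bounds are due to \citet{QZ}. Our contribution is the proof, in two settings.
\begin{itemize}
\item \emph{Nonparametric modeling}: In Section~\ref{sec:QR}, an exact three-term bias identity, evaluated directly at the fitted functions, gives the guarantees for the QR estimator.
\item \emph{Parametric modeling}: In Section~\ref{sec:MQR}, we obtain the main result under weaker assumptions. One $4\times4$ matrix records the dependence between the fits. Its rows give the nuisance rates, and its quadratic form gives the bias due to estimation. One approximation lemma and one lasso lemma serve all six losses.
\end{itemize}
Beyond elementary inequalities, we use only symmetrization, contraction, the maximal inequality for sub-Gaussian variables and the classical limit theorems. No restricted eigenvalue theorem or lasso oracle inequality is imported.

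\section{Background and Related Works}\label{sec:back}

\citet{TS} derived the efficient influence function of $\theta$ and a triply robust estimator. \citet{Farb} combined it with the cross-fitting of \citet{DML}, whose argument is our Lemma~\ref{lem:cross}. \citet{QZ} modified the score to gain a fourth robustness regime. The bias identity that we use for their score is a mixed-bias formula in the sense of \citet{RSR}; see Lemma~1 of \citet{CNSS} for a general nested version.

The MQR losses belong to a line of work in which nuisance parameters are calibrated to make the expected score stationary under misspecification \citep{Tan,SRR}. The closest predecessor is the sequential construction of \citet{ZJB} for dynamic treatment effects. \citet{QZ} import restricted strong convexity and quadratic-form bounds from that paper. They decompose each of the later empirical gradients separately, introduce auxiliary oracle parameters to bound the approximation errors, and expand the estimation bias into eleven terms. They use the correspondence between loss gradients and score derivatives at the population target, to prove stationarity. We use it throughout a neighborhood of the target, which makes the separate gradient and bias decompositions unnecessary.

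Our auxiliary lemmas adapt known ideas. Lemma~\ref{lem:approx} is a version of the quasi-optimality lemma of \citet{Cea} for monotone links. Lemma~\ref{lem:lasso} uses the convexity and contraction method of \citet{vdG}, with the truncation familiar from proofs of restricted strong convexity \citep[Chapter~9]{Wain}. Measuring the effect of an earlier fit through the population gradient is standard in two-stage estimation \citep{FS}. Lemma~\ref{lem:mult} is a multiplier bound of the kind that \citet{Men} proved for general classes by chaining. We prove the case needed here with a compensated exponential, a device from the theory of self-normalized sums \citep{PLS}.

\section{Quadruply Robust Estimation}\label{sec:QR}

\subsection{The score and its bias}

Take any functions $\tilde\pi_a,\tilde\pi_b,\tilde\eta,\tilde\tau$ of $X$ and $\tilde q,\tilde\mu$ of $S$. Set $\tilde a=A/\tilde\pi_a$ and $\tilde b=(1-A)/(1-\tilde\pi_b)$. The score of \citet{QZ} is
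\begin{equation}\label{eq:score}
\tilde\phi=\tilde a\tilde q(Y-\tilde\mu)+\tilde b(\tilde\mu-\tilde\eta)+\tilde a(\tilde\eta-\tilde\tau)+\tilde\tau.
\end{equation}
Stars and hats in place of tildes denote working and fitted versions. By Assumption~\ref{as:id}(a),
\begin{equation}\label{eq:star}
\phi^*=\tau^*+a^*q^*\varepsilon+b^*\varrho+a^*(\zeta-\varrho).
\end{equation}

\begin{lemma}[Bias identity]\label{lem:bias}
Under Assumption~\ref{as:id}, let $\tilde\pi_a,\tilde\pi_b,\tilde q$ satisfy positivity and let $AY,\tilde\mu,\tilde\eta,\tilde\tau$ be integrable. Then
\begin{gather}
\E[\tilde q(Y-\tilde\mu)\mid A=1,X]=\tau-T\tilde\mu+\E[(\tilde q-q)(\mu-\tilde\mu)\mid A=1,X],\label{eq:dr}\\
\E\tilde\phi-\theta=\E[\tilde a(\tilde q-q)(\mu-\tilde\mu)]+\E[(\tilde b-\tilde a)(T\tilde\mu-\tilde\eta)]+\E[(\tilde a-1)(\tau-\tilde\tau)].\label{eq:identity}
\end{gather}
Consequently,
\begin{multline}\label{eq:bias}
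|\E\tilde\phi-\theta|\lesssim\|\tilde q-q\|_2\|\tilde\mu-\mu\|_2\\
+(\|\tilde\pi_a-\pi\|_2+\|\tilde\pi_b-\pi\|_2)(\|\tilde\eta-T\tilde\mu\|_2+\|\tilde\tau-\tau\|_2).
\end{multline}
\end{lemma}

These identities contain the two representations in Theorems~3.1 and~3.2 of \citet{QZ}. At the working models, the last term of \eqref{eq:dr} vanishes if $q^*$ or $\mu^*$ is correct. With $\pi_a^*=\pi_b^*=\pi^*$, the right side of \eqref{eq:identity} vanishes if, in addition, $\pi^*=\pi$ or $(\eta^*,\tau^*)=(\eta,\tau)$. This includes their regime $(\mu^*,\eta^*)=(\mu,\eta)$. There $\tau^*$ is the least-squares fit, among the treated, of $\eta^*+q^*(Y-\mu)$ over a class containing $\eta^*$, so $\tau^*=\eta^*=\tau$.

\paragraph*{Cross-fitting}
Split the sample into a fixed number $K\ge2$ of equal folds $\mathcal I_k$, and fit the score $\hat\phi^{-k}$ without using fold $k$. Both estimators in this paper have the form
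\begin{equation}\label{eq:est}
\hat\theta=\frac1N\sum_{k=1}^K\sum_{i\in\mathcal I_k}\hat\phi^{-k}(W_i),\qquad
\hat\sigma^2=\frac1N\sum_{k=1}^K\sum_{i\in\mathcal I_k}\{\hat\phi^{-k}(W_i)-\hat\theta\}^2.
\end{equation}
The estimator $\hat\theta_{\mathrm{QR}}$ uses arbitrary learners and one propensity fit, $\hat\pi_a=\hat\pi_b=\hat\pi$. We write $\sigma^2=\Var(\phi^*)$.

\subsection{Theoretical properties of the QR estimator}

For $h\in\{\pi,q,\mu,\eta,\tau\}$, let $\bar e_h=\|h^*-h\|_2$.

\begin{assumption}[Regularity for QR]\label{as:QR}
(a) The functions $\pi^*,q^*$ satisfy positivity, as do $\hat\pi,\hat q$ with probability tending to one. (b) For each $h$ and each fold, $\|\hat h-h^*\|_2=O_p(\bar r_h)$ with $\bar r_h\to0$. (c) We have $\sigma\gtrsim1$ and, for a fixed $r>2$, almost surely
$\E[|\varepsilon|^r\mid S]+\E[|\varrho|^r+|\zeta|^r\mid X]+|\tau-\theta|^r\lesssim1$.
\end{assumption}

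\begin{theorem}[Convergence and inference for QR]\label{thm:QR}
Under Assumptions~\ref{as:id} and~\ref{as:QR}, $\hat\theta_{\mathrm{QR}}-\theta=O_p(N^{-1/2}+\RQ)$, where
\[
\RQ=(\bar e_q+\bar r_q)(\bar e_\mu+\bar r_\mu)+(\bar e_\pi+\bar r_\pi)(\bar e_\eta+\bar e_\tau+\bar r_\mu+\bar r_\eta+\bar r_\tau).
\]
If $\RQ=o(N^{-1/2})$, then $\sqrt N(\hat\theta_{\mathrm{QR}}-\theta)/\sigma\leadsto\mathcal N(0,1)$ and $\hat\sigma/\sigma\to1$ in probability.
\end{theorem}

Multiplying out $\RQ$ gives the remainder in Theorems~3.3 and~3.4 of \citet{QZ}, with $L_2$ norms in place of their $L_6$ norms.

\section{Model Quadruply Robust Estimation}\label{sec:MQR}

\subsection{The MQR estimator}

Let $g(t)=1/(1+e^{-t})$. A parameter $\nu=(\beta_1,\dots,\beta_6)$ specifies the functions
\begin{gather*}
\tilde\pi_a=g(X^\top\beta_1),\qquad\tilde\pi_b=g(X^\top\beta_2),\qquad\tilde q=e^{S^\top\beta_3},\\
\tilde\mu=S^\top\beta_4,\qquad\tilde\eta=X^\top\beta_5,\qquad\tilde\tau=X^\top\beta_6.
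\end{gather*}
Write $\phi(\nu)$ for the resulting score \eqref{eq:score} and $\Phi(\nu)=\E\phi(\nu)$. Let $Z_j\in\{X,S\}$ be the regressor of $\beta_j$, and $p_j$ its dimension.

\paragraph*{Loss functions}
Put $\tilde\omega_a=Ae^{-X^\top\beta_1}$ and $\tilde\omega_b=(1-A)e^{X^\top\beta_2}$, so that $\tilde a=A+\tilde\omega_a$ and $\tilde b=1-A+\tilde\omega_b$. The losses of \citet{QZ}, and the scalars $\xi_j=\xi_j(\nu)$ for which $\nabla_{\beta_j}\ell_j=\xi_jZ_j$, are
\begin{align*}
\ell_1&=\tilde\omega_a+(1-A)X^\top\beta_1,&\xi_1&=1-\tilde a,\\
\ell_2&=\tilde\omega_b-AX^\top\beta_2,&\xi_2&=\tilde b-1,\\
\ell_3&=\tilde a\tilde q-\tilde b\,S^\top\beta_3,&\xi_3&=\tilde a\tilde q-\tilde b,\\
\ell_4&=\tilde a\tilde q(Y-\tilde\mu)^2,&\xi_4&=-2\tilde a\tilde q(Y-\tilde\mu),\\
\ell_5&=\tilde\omega_b(\tilde\mu-\tilde\eta)^2,&\xi_5&=-2\tilde\omega_b(\tilde\mu-\tilde\eta),\\
\ell_6&=\tilde\omega_a\{\tilde q(Y-\tilde\mu)+\tilde\eta-\tilde\tau\}^2,&\xi_6&=-2\tilde\omega_a\{\tilde q(Y-\tilde\mu)+\tilde\eta-\tilde\tau\}.
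\end{align*}
Differentiating \eqref{eq:score} shows that, for \emph{every} $\nu$,
\begin{equation}\label{eq:grad}
\nabla\phi(\nu)=\big(\tfrac12\xi_6X,\ -\tfrac12\xi_5X,\ -\tfrac12\xi_4S,\ -\xi_3S,\ -(\xi_1+\xi_2)X,\ \xi_1X\big).
\end{equation}
The target $\nu^*$ is defined in order: $\beta_j^*$ minimizes $\E\ell_j$ with the earlier blocks at their targets. Hence
\begin{equation}\label{eq:foc}
\E[\xi_j(\nu^*)Z_j]=0\quad(1\le j\le6),\qquad\text{and so}\qquad\nabla\Phi(\nu^*)=0.
\end{equation}

\paragraph*{Sequential fitting}
Divide the complement of fold $k$ into five subsamples of size $n\asymp N$. Stages 1 and 2 share the first, and stages 3 to 6 use one each. At stage $j$, the earlier blocks are set to their estimates, and $\hat\beta_j$ minimizes the subsample mean of $\ell_j$ plus $\lambda_j|\beta_j|_1$. We set $\hat\beta_j=0$ if no minimizer exists, an event whose probability will be shown to vanish. Taking $\hat\phi^{-k}=\phi(\hat\nu)$ in \eqref{eq:est} gives $\hat\theta_{\mathrm{MQR}}$.

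As in the proofs of \citet{QZ}, the penalties have the usual order with a sufficiently large constant:
\[
\Lambda\sqrt{\log p_j/n}\le\lambda_j\lesssim\sqrt{\log p_j/n},
\]
where $\Lambda$ depends only on $c_0$ and the constant $C_0$ below.

\subsection{Theoretical properties of the MQR estimator}

Let $e_\pi,e_q,e_\mu,e_\eta,e_\tau$ be the $L_2$ distances from $\pi,q,\mu,\eta,\tau$ to their parametric families; for example, $e_q=\inf_\beta\|q-e^{S^\top\beta}\|_2$. For $m=\E[M\mid A=0,X]$, let
\[
e_m=\inf_{B\in\R^{d_1\times d_2}}\ \sup_{|v|=1}\|v^\top(m-B^\top X)\|_2.
\]
If $\beta_j^*$ has $s_j$ nonzero entries, put $r_\pi=\sqrt{(s_1+s_2)\log d_1/N}$, and let $r_q,r_\mu,r_\eta,r_\tau$ equal $\sqrt{s_j\log p_j/N}$ for $j=3,4,5,6$, respectively. The first coordinate of $X$ is the constant $1$, and $\mathbf e_1$ denotes the first basis vector. Finally, let $\sm=\|\phi^*-\theta\|_2$.

\begin{assumption}[Regularity for MQR]\label{as:MQR}
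There is a constant $C_0$ such that the following hold. (a) The target $\nu^*$ exists, and $\pi_a^*,\pi_b^*,q^*$ satisfy positivity. (b) For all unit vectors $v$, $\|v^\top S\|_{\psi_2}\le C_0$ and $\|v^\top S\|_2\ge1/C_0$. (c) $\|\varepsilon\|_8+\|\varrho\|_8+\|\zeta\|_8\le C_0$ and $\|A(Y-\mu)\|_2\ge1/C_0$.
\end{assumption}

\begin{assumption}[Sparsity]\label{as:sparse}
Each of $r_\pi,r_q,r_\mu,r_\eta,r_\tau$ tends to zero.
\end{assumption}

\begin{theorem}[Convergence]\label{thm:rate}
Under Assumptions~\ref{as:id}, \ref{as:MQR} and~\ref{as:sparse}, as $N,d_1\to\infty$, we have $\hat\theta_{\mathrm{MQR}}-\theta=O_p(\sm N^{-1/2}+\RM)$, where
\begin{align*}
\RM={}&e_\pi(e_\eta+e_\tau)+(e_q+e_\pi e_m)e_\mu\\
&+r_\pi(r_\mu+r_\eta+r_\tau)+r_qr_\mu+e_\mu(r_\pi+r_q)^2+e_\eta r_\pi^2.
\end{align*}
Moreover, $\sm\asymp1+|\beta_6^*-\theta\mathbf e_1|$ and $e_\eta\lesssim e_m$. The last bound also holds if both errors are defined with $L_6$ norms.
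\end{theorem}

\begin{theorem}[Robust inference]\label{thm:clt}
In the setting of Theorem~\ref{thm:rate}, suppose that $\RM=o(\sm N^{-1/2})$. Then $\sqrt N(\hat\theta_{\mathrm{MQR}}-\theta)/\sm\leadsto\mathcal N(0,1)$ and $\hat\sigma/\sm\to1$ in probability.
\end{theorem}

\begin{remark}[Comparison with the original statements]
These results imply Theorems~4.1 and~4.2 of \citet{QZ}. Their remainder is at least $\RM$, since it uses $L_6$ distances and has the further term $e_\tau r_\pi^2$. They assume sub-Gaussian residuals, which have bounded eighth moments, and a lower eigenvalue bound on $\Var(AS)$, which gives ours because $\|v^\top S\|_2^2\ge\Var(Av^\top S)$. Their additional condition $(r_\pi^2+r_q^2)\log d=O(1)$ is not needed.
\end{remark}

The next lemma is the main step. Arrange the blocks in four groups, $(\beta_1,\beta_2)$, $\beta_3$, $\beta_4$ and $(\beta_5,\beta_6)$, labeled $\pi,q,\mu,\tau$. Let $\delta=(\delta_\pi,\delta_q,\delta_\mu,\delta_\tau)^\top$ list the Euclidean norms of the four groups of $\nu-\nu^*$, and let $\cU=\{\nu:\max_j|\beta_j-\beta_j^*|\le1\}$.

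\begin{lemma}[Error propagation]\label{lem:H}
Under Assumptions~\ref{as:id} and~\ref{as:MQR}, uniformly over $\nu\in\cU$,
\[
\begin{pmatrix}|\nabla_\pi\Phi(\nu)|\\|\nabla_q\Phi(\nu)|\\|\nabla_\mu\Phi(\nu)|\\|\nabla_\tau\Phi(\nu)|\end{pmatrix}\lesssim H\delta\quad\text{entrywise},\qquad
H=\begin{pmatrix}e_\mu+e_\eta&e_\mu&1&1\\e_\mu&e_\mu&1&0\\1&1&0&0\\1&0&0&0\end{pmatrix},
\]
and $|\Phi(\nu)-\Phi(\nu^*)|\lesssim\delta^\top H\delta$.
\end{lemma}

The error of a lasso fit is bounded by its own sparsity rate plus the norm of its population gradient at the target. By \eqref{eq:grad}, these gradients are blocks of $\nabla\Phi$, up to constants. The nuisance rates can therefore be read from the rows of $H$. Substituting them into $\delta^\top H\delta$ gives the second line of $\RM$, and Lemma~\ref{lem:bias} gives the first.

\section{Discussion}

The proof separates the mediation structure from the high-dimensional estimation. The former is summarized by the bias identity and the matrix $H$. The latter reduces to a lemma about one convex loss whose gradient need not have mean zero. This division may also be useful for longer chains of calibrated fits.

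Independence between the stages is used when we condition on earlier estimates. We do not treat the variant MQR2 from the supplement of \citet{QZ}, which reuses one training sample under stronger sparsity conditions. Like the original theory, ours does not cover penalties chosen by cross-validation.

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Section~\ref{app:QR} proves the results for QR, and Section~\ref{app:MQR} those for MQR. Each states its auxiliary lemmas first and proves them last.

\paragraph*{Notation.}
The symbols $\E$ and $\|\cdot\|_p$ refer to a fresh draw, with fitted functions held fixed. We write $\E_n$ for the mean over a sample of size $n$, and $\ES$ for expectation over that sample. The fold index is dropped, and $x\wedge y=\min(x,y)$.

\section{Proofs for the QR estimator}\label{app:QR}

\subsection{Auxiliary lemmas}

\begin{lemma}[Change of measure]\label{lem:basic}
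Under Assumption~\ref{as:id}, $\tau=T\mu$, and $\P(A=1\mid S)$ is bounded away from $0$ and $1$. For integrable $h=h(S)$, we have $\E[qh\mid A=1,X]=Th$ and $\|Th\|_2\lesssim\|h\|_2$.
\end{lemma}

\begin{lemma}[Cross-fitting]\label{lem:cross}
Suppose that $\sigma\gtrsim1$ and that, for each fold, $\|\hat\phi-\phi^*\|_2=o_p(1)$ and $\E\hat\phi-\theta=O_p(R)$. Then $\hat\theta-\theta=O_p(\sigma N^{-1/2}+R)$. If also $R=o(\sigma N^{-1/2})$ and $\|\phi^*-\theta\|_r\lesssim\sigma$ for a fixed $r>2$, then $\sqrt N(\hat\theta-\theta)/\sigma\leadsto\mathcal N(0,1)$ and $\hat\sigma/\sigma\to1$ in probability.
\end{lemma}

\subsection{Proofs of the results in Section~\ref{sec:QR}}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
On the left of \eqref{eq:dr}, replace $Y$ by $\mu$, write $\tilde q=q+(\tilde q-q)$, and apply Lemma~\ref{lem:basic}. This proves \eqref{eq:dr}. Conditioning the terms of \eqref{eq:score} on $(A,X)$ and using $\theta=\E\tau$, we obtain
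\begin{align*}
\E\tilde\phi-\theta={}&\E[\tilde a(\tilde q-q)(\mu-\tilde\mu)]\\
&+\E[\tilde a(\tau-T\tilde\mu)+\tilde b(T\tilde\mu-\tilde\eta)+\tilde a(\tilde\eta-\tilde\tau)+\tilde\tau-\tau],
\end{align*}
which rearranges to \eqref{eq:identity}. Finally,
\begin{equation}\label{eq:ab}
\E[\tilde a-1\mid X]=\frac{\pi-\tilde\pi_a}{\tilde\pi_a},\qquad\E[\tilde b-1\mid X]=\frac{\tilde\pi_b-\pi}{1-\tilde\pi_b},
\end{equation}
so \eqref{eq:bias} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:QR}]
We check the hypotheses of Lemma~\ref{lem:cross}, working on the event that $\hat\pi,\hat q$ satisfy positivity. Since $\|\hat\eta-T\hat\mu\|_2\lesssim\|\hat\eta-\eta\|_2+\|\hat\mu-\mu^*\|_2$, the bound \eqref{eq:bias} gives $\E\hat\phi-\theta=O_p(\RQ)$. Next,
\begin{align*}
\hat\phi-\phi^*={}&(\hat a\hat q-a^*q^*)\varepsilon+(\hat b-b^*)\varrho+(\hat a-a^*)(\zeta-\varrho)\\
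&+(\hat b-\hat a\hat q)(\hat\mu-\mu^*)+(\hat a-\hat b)(\hat\eta-\eta^*)+(1-\hat a)(\hat\tau-\tau^*).
\end{align*}
The first line is bounded in absolute value by a constant times $|\hat q-q^*||\varepsilon|+|\hat\pi-\pi^*|(|\varepsilon|+|\varrho|+|\zeta|)$, and the weights in the second are bounded. Assumption~\ref{as:QR} thus gives $\|\hat\phi-\phi^*\|_2=o_p(1)$. Lastly, $\tau-\tau^*=\E[q\varepsilon\mid A=1,X]+\E[\zeta\mid A=0,X]$ is bounded in $L_r$. By \eqref{eq:star}, $1\lesssim\sigma\le\|\phi^*-\theta\|_r\lesssim1$.
\end{proof}

\subsection{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Assumption~\ref{as:id}(a,b) gives $\E[Y(1,u)\mid M(0)=u,X]=\E[Y(1,u)\mid X]=\mu(X,u)$. It also identifies the law of $M(0)$ given $X$ with that of $M$ given $(A=0,X)$. Hence $\tau=T\mu$, the usual mediation formula \citep{IKY}. By Bayes' rule, the odds of $A=0$ given $S$ are $(1-\pi)q/\pi\asymp1$. The last two claims follow from the definition of $q$ and from Jensen's inequality.
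\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Condition on the data outside a fold. By Chebyshev's inequality, the fold mean of $\hat\phi-\phi^*$ is $\E(\hat\phi-\phi^*)+o_p(N^{-1/2})$. By Markov's inequality, the fold mean of $(\hat\phi-\phi^*)^2$ is $o_p(1)$. The first fact gives
\[
\hat\theta-\theta=(\E_N-\E)\phi^*+O_p(R)+o_p(N^{-1/2}).
\]
This proves the rate and, by Lyapunov's theorem, the normal limit. By the second fact and the triangle inequality, $\hat\sigma$ is within $o_p(1)$ of the sample standard deviation of $\phi^*$. The latter is $\sigma\{1+o_p(1)\}$ by the weak law for uniformly integrable arrays, because $(\phi^*-\E\phi^*)/\sigma$ is bounded in $L_r$.
\end{proof}

\section{Proofs for the MQR estimator}\label{app:MQR}

Assumptions~\ref{as:id} and~\ref{as:MQR} hold throughout this section. Differentiation under $\E$ is justified because, for each fixed $N$, $e^{|S|}$ has all moments and $AY\in L_8$.

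Call a family of random variables \emph{tame} if, for each $p<\infty$, its $L_p$ norms are bounded in terms of $p,c_0,C_0$ alone. Sums and products of tame variables are tame. For $|v|\le1$, the variables $v^\top S$ and $e^{|v^\top S|}$ are tame by sub-Gaussianity. The variables $e^{\pm Z_j^\top\beta_j}$ with $j\le3$ are bounded at $\nu^*$, and hence tame on $\cU$. So are $\tilde a,\tilde b,\tilde q,\tilde\omega_a,\tilde\omega_b$ and their first and second derivatives along unit directions.

On $\cU$, the residuals $A(Y-\tilde\mu)$, $(1-A)(\tilde\mu-\tilde\eta)$ and $\tilde\eta-\tilde\tau$ differ by tame variables from $A\varepsilon$, $(1-A)\varrho$ and $\zeta-\varrho$. They are thus bounded in $L_8$, and H\"older's inequality gives
\begin{equation}\label{eq:xi}
\|\xi_j(\nu)\|_4\lesssim1\qquad(\nu\in\cU,\ 1\le j\le6).
\end{equation}

\subsection{Auxiliary lemmas}

Below, $Z$ is either $X$ or $S$ and has dimension $p\ge2$. The variables $w\ge0$ and $\xi$ are functions of $W$, and $\bar w=\E[w\mid S]$. Constants in a conclusion depend only on $C_0$ and the constants in the hypotheses.

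\begin{lemma}[Curvature]\label{lem:curv}
If $\|1/\bar w\|_2\lesssim1$, there is a constant $\kappa>0$ such that
\[
\E[w\{(Z^\top\Delta)^2\wedge\rho^2\}]\ge\kappa(|\Delta|^2\wedge\rho^2)\qquad(\Delta\in\R^p,\ \rho>0).
\]
\end{lemma}

\begin{lemma}[Near-best approximation]\label{lem:approx}
Let $G$ be the identity, exponential or logistic function. Let $h=h(S)\in L_2$, $h^\circ=G(Z^\top\beta^\circ)$ and $\bar w\asymp1$. Unless $G$ is the identity, assume also that $|h|+|Z^\top\beta^\circ|\lesssim1$. Then
\[
\|h^\circ-h\|_2\lesssim\inf_\beta\|G(Z^\top\beta)-h\|_2+|\E[w(h^\circ-h)Z]|.
\]
\end{lemma}

\begin{lemma}[Multiplier bound]\label{lem:mult}
If $\xi\in L_4$, then with probability at least $1-2/p-1/n$,
\[
|(\E_n-\E)\xi Z|_\infty\le6C_0\|\xi\|_4\sqrt{\log p/n}.
\]
\end{lemma}

\begin{lemma}[Lasso with a biased gradient]\label{lem:lasso}
Let $\beta^\circ\in\R^p$ have $s$ nonzero entries. Let $\ell(W,\cdot)$ be a real convex function with
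\begin{equation}\label{eq:lower}
\ell(W,Z^\top\beta^\circ+t)-\ell(W,Z^\top\beta^\circ)\ge\xi t+w(t^2\wedge1)\qquad(t\in\R),
\end{equation}
where $w\le1$ and $\|\xi\|_4+\|1/\bar w\|_2\lesssim1$. There are constants $\Lambda,C$ with the following property. Take $\lambda\ge\Lambda\sqrt{\log p/n}$ and set $\gamma=2\lambda\sqrt s+|\E[\xi Z]|$. With probability at least $1-2/p-1/n-C\gamma$, the function $\E_n\ell(W,Z^\top\beta)+\lambda|\beta|_1$ attains its minimum, and every minimizer satisfies $|\hat\beta-\beta^\circ|\le C\gamma$.
\end{lemma}

\subsection{Proofs of the results in Section~\ref{sec:MQR}}

We first compare the targets with the true functions.

\begin{lemma}[Population targets]\label{lem:pop}
We have
\begin{gather*}
\|\pi_a^*-\pi\|_2+\|\pi_b^*-\pi\|_2\lesssim e_\pi,\qquad\|\mu^*-\mu\|_2\lesssim e_\mu,\qquad\|\eta^*-\eta\|_2\lesssim e_\eta,\\
\|q^*-q\|_2\lesssim e_q+e_\pi e_m,\qquad\|\tau^*-\eta^*\|_2\lesssim e_\mu.
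\end{gather*}
Also $e_\mu+e_\eta\lesssim1$ and $e_\eta\lesssim e_m$, the latter with either $L_2$ or $L_6$ norms.
\end{lemma}

\begin{proof}
By \eqref{eq:ab} and conditioning, equations \eqref{eq:foc} for $j=1,2,4,5$ say that $\E[w(h^\circ-h)Z_j]=0$ with, respectively,
\[
(h^\circ,h,w)=\Big(\pi_a^*,\pi,\frac1{\pi_a^*}\Big),\quad\Big(\pi_b^*,\pi,\frac1{1-\pi_b^*}\Big),\quad(\mu^*,\mu,a^*q^*),\quad(\eta^*,\eta,\omega_b^*).
\]
These weights, and the two used below, have $\bar w\asymp1$ by positivity and Lemma~\ref{lem:basic}. Lemma~\ref{lem:approx} gives the first line.

For $j=3$, \eqref{eq:foc} and Lemma~\ref{lem:basic} give $\E[a^*(q^*-q)S]=\E[(b^*-a^*)TS]$, where $TS=(X,m)$. As $\E[(b^*-a^*)X]=0$, we may replace $TS$ by $(0,m-B^\top X)$ for any $B$. By \eqref{eq:ab} and the Cauchy--Schwarz inequality, this vector has norm $\lesssim e_\pi e_m$. For $j=6$, \eqref{eq:foc} gives
\[
\E[\omega_a^*(\tau^*-\eta^*)X]=\E[\omega_a^*q^*(\mu-\mu^*)X],
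\]
which has norm $\lesssim e_\mu$. Lemma~\ref{lem:approx}, applied with $h=q$ and with the linear function $h=\eta^*$, gives the second line.

By Lemma~\ref{lem:basic} and Jensen's inequality, $e_\mu\lesssim\|A(\mu-\mu^*)\|_2\le\|\varepsilon\|_2\lesssim1$. Write $\mu^*-\eta^*=S^\top v$ with $v=(v_X,v_M)$. In the same way,
\[
|v|\lesssim\|S^\top v\|_2\lesssim\|(1-A)S^\top v\|_2\le\|\varrho\|_2\lesssim1.
\]
The identity $\eta-\eta^*=T(S^\top v)=X^\top v_X+m^\top v_M$ now shows that $e_\eta\lesssim1$, and that $e_\eta\le|v_M|e_m$ in either norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
We bound the operator norm of each block of $\nabla^2\Phi$ by a constant times the corresponding entry of $H$.

By \eqref{eq:grad}, $\nabla_\mu\phi$ involves only $\xi_3$, which depends only on the groups $\pi$ and $q$. Likewise, $\nabla_\tau\phi$ involves only $\xi_1$ and $\xi_2$, which depend only on the group $\pi$. These three scalars have tame derivatives. This proves the bounds for the last two rows of $H$ everywhere on $\cU$, and by symmetry for the last two columns.

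For the upper left corner, we consider only points of $\cU$ where $\beta_4,\beta_5,\beta_6$ equal their targets. There, by conditioning,
\[
\Phi(\nu)=\E\big[\tilde a\tilde q(\mu-\mu^*)+\tilde b(\eta-\eta^*)+\tilde a(\eta^*-\tau^*)+\tau^*\big].
\]
By Lemma~\ref{lem:pop}, the three differences have $L_2$ norms $\lesssim e_\mu$, $e_\eta$ and $e_\mu$. Their multipliers have tame second derivatives, and only the first depends on $\beta_3$. The Cauchy--Schwarz inequality gives the four corner bounds.

Now move from $\nu^*$ to $\nu$ along two segments, changing first $(\beta_1,\beta_2,\beta_3)$ and then $(\beta_4,\beta_5,\beta_6)$. The corner is needed only on the first segment, where its bounds apply. Since $\nabla\Phi(\nu^*)=0$, integrating the Hessian proves the gradient bound. Integrating that bound along the straight segment from $\nu^*$ to $\nu$ gives $|\Phi(\nu)-\Phi(\nu^*)|\lesssim\delta^\top H\delta$.
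\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:rate} and~\ref{thm:clt}]
\emph{Step 1: nuisance rates.} Fix a fold and let $\delta$ refer to $\hat\nu-\nu^*$. Put $\nu^{(1)}=\nu^{(2)}=\nu^*$, noting that $\ell_2$ does not involve $\beta_1$. For $j\ge3$, put $\nu^{(j)}=(\hat\beta_1,\dots,\hat\beta_{j-1},\beta_j^*,\dots,\beta_6^*)$. This vector is independent of the subsample used at stage $j$. Condition on it, and suppose that it lies in $\cU$.

As a function of $Z_j^\top\beta_j$, each loss is either a weighted square or an exponential plus a linear term. Since $e^t-1-t\ge(t^2\wedge1)/3$, condition \eqref{eq:lower} holds with $\beta^\circ=\beta_j^*$, $\xi=\xi_j(\nu^{(j)})$ and $w=(w_j\wedge1)/3$, where
\[
(w_1,\dots,w_6)=(\tilde\omega_a,\ \tilde\omega_b,\ \tilde a\tilde q,\ \tilde a\tilde q,\ \tilde\omega_b,\ \tilde\omega_a)
\]
and $w_j$ is evaluated at $\nu^{(j)}$. Each $w_j$ is $A$ or $1-A$ times a positive function of $S$ with tame reciprocal. Hence $\|1/\bar w\|_2\lesssim1$ by Lemma~\ref{lem:basic}. With \eqref{eq:xi}, Lemma~\ref{lem:lasso} applies, with constants depending only on $c_0$ and $C_0$, and gives
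\begin{equation}\label{eq:stage}
|\hat\beta_j-\beta_j^*|\lesssim\lambda_j\sqrt{s_j}+D_j,\qquad D_j=|\E[\xi_j(\nu^{(j)})Z_j]|,
\end{equation}
except with conditional probability $\lesssim1/d_1+1/n+\lambda_j\sqrt{s_j}+D_j$.

By \eqref{eq:foc}, $D_1=D_2=0$. By \eqref{eq:grad} and Lemma~\ref{lem:H},
\begin{align*}
D_3&=|\nabla_\mu\Phi(\nu^{(3)})|\lesssim\delta_\pi,\\
D_4&=2|\nabla_q\Phi(\nu^{(4)})|\lesssim e_\mu(\delta_\pi+\delta_q),\\
D_5&\le2|\nabla_\pi\Phi(\nu^{(5)})|\lesssim e_\mu(\delta_\pi+\delta_q)+e_\eta\delta_\pi+\delta_\mu,\\
D_6&\le2|\nabla_\pi\Phi(\nu^{(6)})|\lesssim e_\mu(\delta_\pi+\delta_q)+e_\eta\delta_\pi+\delta_\mu+|\hat\beta_5-\beta_5^*|.
\end{align*}
Apply \eqref{eq:stage} for $j=1,\dots,6$ in turn. At each stage the bound tends to zero, by Assumption~\ref{as:sparse} and $e_\mu+e_\eta\lesssim1$. The failure probability therefore vanishes, and the next $\nu^{(j)}$ lies in $\cU$ for large $N$. With probability tending to one, all minimizers exist, $\hat\nu\in\cU$, and
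\begin{equation}\label{eq:rates}
\begin{gathered}
\delta_\pi\lesssim r_\pi,\qquad\delta_q\lesssim r_\pi+r_q,\qquad\delta_\mu\lesssim r_\mu+e_\mu(r_\pi+r_q),\\
\delta_\tau\lesssim r_\mu+r_\eta+r_\tau+e_\mu(r_\pi+r_q)+e_\eta r_\pi.
\end{gathered}
\end{equation}

\emph{Step 2: bias.} On this event, Lemma~\ref{lem:H} and \eqref{eq:rates} give
\begin{align*}
|\Phi(\hat\nu)-\Phi(\nu^*)|&\lesssim e_\eta\delta_\pi^2+e_\mu(\delta_\pi+\delta_q)^2+(\delta_\pi+\delta_q)\delta_\mu+\delta_\pi\delta_\tau\\
&\lesssim e_\eta r_\pi^2+e_\mu(r_\pi+r_q)^2+r_qr_\mu+r_\pi(r_\mu+r_\eta+r_\tau).
\end{align*}
The function $\Phi$ is affine in $(\beta_5,\beta_6)$ and stationary at $\nu^*$. Its value at $\nu^*$ is therefore unchanged if $\eta^*$ and $\tau^*$ are replaced by the best linear approximations of $\eta$ and $\tau$. Applying \eqref{eq:bias} after this replacement, and then Lemma~\ref{lem:pop}, we get
\begin{equation}\label{eq:popbias}
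|\Phi(\nu^*)-\theta|\lesssim(e_q+e_\pi e_m)e_\mu+e_\pi(e_\eta+e_\tau).
\end{equation}
Hence $\E\hat\phi-\theta=O_p(\RM)$.

\emph{Step 3: variance.} By \eqref{eq:grad} and \eqref{eq:xi}, the derivatives of $\phi$ along unit directions are bounded in $L_2$ on $\cU$. Thus $\|\hat\phi-\phi^*\|_2\lesssim|\hat\nu-\nu^*|\to0$ on the event of Step~1. Next,
\[
\sm^2\ge\sigma^2\ge\E\Var(\phi^*\mid A,S)=\|a^*q^*(Y-\mu)\|_2^2\gtrsim1.
\]
Put $L=|\beta_6^*-\theta\mathbf e_1|$. The $L_2$ and $L_4$ norms of $\tau^*-\theta=X^\top(\beta_6^*-\theta\mathbf e_1)$ are both $\asymp L$, while $\|\phi^*-\tau^*\|_4\lesssim1$ by \eqref{eq:star}. Consequently,
\begin{equation}\label{eq:sigma}
1+L\lesssim1+\sm\lesssim\sm\le\|\phi^*-\theta\|_4\lesssim1+L.
\end{equation}
Lemma~\ref{lem:cross} now gives the rate in Theorem~\ref{thm:rate}, and its other claims follow from \eqref{eq:sigma} and Lemma~\ref{lem:pop}.

If $\RM=o(\sm N^{-1/2})$, then \eqref{eq:popbias} and $\sm^2=\sigma^2+\{\Phi(\nu^*)-\theta\}^2$ imply $\sigma/\sm\to1$. By \eqref{eq:sigma}, the second part of Lemma~\ref{lem:cross} applies with $r=4$. This proves Theorem~\ref{thm:clt}.
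\end{proof}

\subsection{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
For $\Delta\ne0$, let $z=Z^\top\Delta/|\Delta|$. Then $(Z^\top\Delta)^2\wedge\rho^2\ge(|\Delta|^2\wedge\rho^2)(z^2\wedge1)$. Since $z^4\le(z^2\wedge1)(z^2+z^4)$ and $z$ is tame, the Cauchy--Schwarz inequality gives
\[
1\lesssim(\E z^2)^2\le\E[\bar w(z^2\wedge1)]\;\E[(z^2+z^4)/\bar w]\lesssim\E[w(z^2\wedge1)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Fix $\beta=\beta^\circ+\Delta$ and put $f=G(Z^\top\beta)$ and $\alpha=\|f-h\|_2+|\E[w(h^\circ-h)Z]|$. We must show that $\|h^\circ-h\|_2\lesssim\alpha$, and may assume $\Delta\ne0$. With $z=Z^\top\Delta/|\Delta|$,
\begin{equation}\label{eq:cea}
\E[\bar w(f-h^\circ)z]=\E[\bar w(f-h)z]-\E[w(h^\circ-h)z]\lesssim\alpha.
\end{equation}
If $G$ is the identity, the left side is $\gtrsim|\Delta|\gtrsim\|f-h^\circ\|_2$, and the triangle inequality finishes the proof.

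Otherwise, $G$ is increasing and $G'\gtrsim1$ within distance one of the bounded variable $Z^\top\beta^\circ$. Thus
\[
(f-h^\circ)z\gtrsim(|Z^\top\Delta|\wedge1)|z|\ge(|\Delta|\wedge1)(z^2\wedge1).
\]
By \eqref{eq:cea} and Lemma~\ref{lem:curv}, $|\Delta|\wedge1\lesssim\alpha$. If $|\Delta|>1$, then $\|h^\circ-h\|_2\lesssim1\lesssim\alpha$. If $|\Delta|\le1$, the mean value theorem gives $|f-h^\circ|\lesssim|\Delta||z|e^{|z|}$. So $\|f-h^\circ\|_2\lesssim|\Delta|\lesssim\alpha$, and the triangle inequality applies again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
For all real $x$ and $z$,
\begin{equation}\label{eq:elem}
e^{xz-x^2}\le1+xz+x^2e^{z^2/4}.
\end{equation}
Indeed, with $y=x-z/2$, the second derivative of the left side in $x$ is $e^{z^2/4}(4y^2-2)e^{-y^2}\le2e^{z^2/4}$, and Taylor's theorem at $x=0$ applies.

Rescale so that $\|\xi\|_4=1$, and let $t=\sqrt{\log p/n}$. Let $z$ be any of the $2p$ signed coordinates of $Z/C_0$. Then $\E e^{z^2}\le2$, so $\E[\xi^2e^{z^2/4}]\le2$ by the Cauchy--Schwarz inequality. Taking $x=t\xi$ in \eqref{eq:elem} gives $\E e^{t\xi z-t^2\xi^2}\le\exp(t\E[\xi z]+2t^2)$. By independence,
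\[
\ES\exp\big\{nt(\E_n-\E)\xi z-nt^2(\E_n\xi^2+2)\big\}\le1.
\]
By Markov's inequality, the exponent exceeds $2\log p=2nt^2$ with probability at most $p^{-2}$. A union bound gives $|(\E_n-\E)\xi Z|_\infty\le C_0t(\E_n\xi^2+4)$ except with probability $2/p$. By Chebyshev's inequality, $\E_n\xi^2\le2$ except with probability $1/n$.
\end{proof}

The last proof uses the following standard bound. If $\psi(W,\cdot)$ is $L$-Lipschitz and vanishes at zero, and $\epsilon_i$ are independent random signs, then
\begin{equation}\label{eq:contract}
\ES\sup_{|\Delta|_1\le R}|(\E_n-\E)\psi(W,Z^\top\Delta)|
\le4LR\;\E_{\mathbb S,\epsilon}\big|\E_n[\epsilon Z]\big|_\infty
\lesssim LR\sqrt{\frac{\log p}{n}}.
\end{equation}
The first inequality is symmetrization followed by contraction \citep[Theorems~14.3 and~14.4]{BvdG}. The second bounds the expected maximum of $2p$ centered sub-Gaussian variables with variance proxy $\lesssim1/n$.

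\begin{proof}[Proof of Lemma~\ref{lem:lasso}]
The argument works with any positive upper bound in place of $\gamma$. The case $\gamma=0$ follows by letting that bound decrease to zero, so assume $\gamma>0$. Take $\kappa$ from Lemma~\ref{lem:curv} and set $\rho=2\gamma/\kappa$. We may assume $\rho\le1$, since otherwise the claim is empty for $C\ge2/\kappa$.

Let $F(\Delta)$ be the penalized objective at $\beta^\circ+\Delta$ minus its value at $\beta^\circ$, and let $\psi_\Delta=w\{(Z^\top\Delta)^2\wedge\rho^2\}$. For large enough $\Lambda$, Lemma~\ref{lem:mult} gives $|(\E_n-\E)\xi Z|_\infty\le\lambda/2$ except with probability $2/p+1/n$. Also $|\beta^\circ+\Delta|_1-|\beta^\circ|_1\ge|\Delta|_1-2\sqrt s|\Delta|$. On that event, \eqref{eq:lower} yields
\[
F(\Delta)\ge\E_n\psi_\Delta+\tfrac\lambda2|\Delta|_1-\gamma|\Delta|.
\]
Consider the compact convex set
\[
\cD=\{\Delta:\kappa|\Delta|^2+\tfrac\lambda2|\Delta|_1\le\kappa\rho^2\},
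\]
and let $V=\sup_{\cD}|(\E_n-\E)\psi_\Delta|$. On $\cD$ we have $|\Delta|\le\rho$, so $\E\psi_\Delta\ge\kappa|\Delta|^2$ by Lemma~\ref{lem:curv}. On the boundary of $\cD$, therefore,
\[
F(\Delta)\ge\kappa\rho^2-\gamma\rho-V=\kappa\rho^2/2-V.
\]
Apply \eqref{eq:contract} with $L=2\rho$ and $R=2\kappa\rho^2/\lambda$ to get $\ES V\lesssim\rho^3$. By Markov's inequality, $V<\kappa\rho^2/2$ except with probability $\lesssim\rho$. In that case $F>0$ on the boundary of $\cD$. Since $F$ is convex and $F(0)=0$, it is also positive outside $\cD$. Its minimum is thus attained, and only inside $\cD$, where $|\Delta|\le\rho=2\gamma/\kappa$.
\end{proof}

\end{document}
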